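# How much can a monotone reformulation enlarge the steps of the viscosity extragradient scheme?

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational inequality can be written as a monotone equilibrium problem in many ways, and a good choice may allow much longer extragradient steps. We determine the worst-case gain for the viscosity extragradient scheme with a nonexpansive mapping. We construct monotone, 7-Lipschitz mappings on polytopes in $\mathbb R^3$, with arbitrarily small rotation (curl), for which the scheme stays at a nonsolution for **every** monotone bifunction modelling the mapping and all steps of size at least 100. The nonexpansive mapping in the example is a projection onto a segment. For $\mu$-strongly monotone, $M$-Lipschitz mappings with rotation at most $\omega\le M$, where $\omega/\mu$ exceeds an absolute constant, the step threshold under the best monotone reformulation is $\max\{1/M,\mu/\omega^2\}$, up to absolute factors. We also characterize the monotone mappings that admit a monotone Lipschitz-type reformulation with convex lower semicontinuous sections, and show that bounded rotation is not enough.

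## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Given $f:C\times C\to\mathbb R$ with $f(x,x)=0$, the equilibrium problem of Blum and Oettli [1] asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. The bifunction $f$ is *monotone* if
$$f(x,y)+f(y,x)\le0,$$
*pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$, and *of Lipschitz type with constant* $L\ge0$ if
$$f(x,z)\le f(x,y)+f(y,z)+\tfrac L2\big(\|x-y\|^2+\|y-z\|^2\big), \tag{1.1}$$
in each case for all points of $C$. Mastroeni's condition [2], with constants $c_1,c_2$, gives (1.1) with $L=\max\{2c_1,2c_2\}$.

Takahashi and Takahashi [3] approximated an equilibrium that is also a fixed point of a nonexpansive mapping by solving an auxiliary equilibrium problem at each iteration. Anh and Thanh [4] replaced that problem by the two convex programs of the extragradient method [5–7]. They assume that $f$ is monotone and of Lipschitz type, and that the steps are smaller than $1/L$.

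This restriction depends on how the problem is written. Call $f$ a *model* of $F:C\to\mathcal H$ if $f(x,x)=0$, each $f(x,\cdot)$ is convex and lower semicontinuous, and
$$f(x,y)\ge\langle F(x),y-x\rangle\qquad(x,y\in C).$$
Every bifunction allowed in [4] is a monotone model of some monotone $F$. If $F$ is $M$-Lipschitz, the linear model $\langle F(x),y-x\rangle$, used in [4, Theorem 4.1], has $L=M$. Other models can do much better. For the gradient of a convex function $\varphi$, the model $\varphi(y)-\varphi(x)$ has $L=0$. A monotone affine mapping has a monotone model whose constant is at most the norm of its skew part.

The nonlinear counterpart of that norm is the *rotation* $\rho(F)$, defined in Section 2. One may therefore hope that a suitable monotone model always allows steps of order $1/\rho(F)$. We disprove this and find the correct order.

- Theorem 3.1 gives monotone, 7-Lipschitz mappings with arbitrarily small rotation for which the scheme, with a projection as its nonexpansive mapping, fails for every monotone model and all steps $\lambda_k\ge100$. The models need not be of Lipschitz type.
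- Theorem 3.2 determines, within absolute factors, the least Lipschitz-type constant of a monotone model of any monotone $F$. It involves $\rho(F)$ and a second quantity defined by reversible Markov chains.
- Theorem 4.1 shows that the worst-case step threshold has order $\max\{1/M,\mu/\omega^2\}$ for $\mu$-strongly monotone, $M$-Lipschitz mappings with $\rho(F)\le\omega\le M$, provided $\omega/\mu$ is large enough.

The closest negative results we know are the two standard examples for Korpelevich's step bound. The mapping $F(x)=Mx$ defeats the linear model, but a reformulation removes the failure. A skew linear mapping of norm $\omega$ has only one monotone model, but it excludes only steps of order $1/\omega$ or larger. Representations of monotone operators by bifunctions are studied in [8–10], and monotonicity assumptions for equilibrium algorithms are compared in [11]. To our knowledge, these works do not determine which steps a representation can allow.

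Three tools come from elsewhere. Line integrals of monotone mappings, with a curl bound on triangles, appear in Gemp and Mahadevan [12]. Our dyadic subdivision is the argument of the sewing lemma [13]. Reversible chains as dual certificates go back to Ball's work on Lipschitz extension [14].

## 2 Preliminaries

Let $\mathrm{Sol}(F,C)$ be the set of $x^*\in C$ with $\langle F(x^*),y-x^*\rangle\ge0$ for all $y\in C$. We call $F$ *$\mu$-strongly monotone* if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ on $C$. The case $\mu=0$ is monotonicity. Every monotone model of $F$ satisfies
$$\langle F(x),y-x\rangle\le f(x,y)\le\langle F(y),y-x\rangle. \tag{2.1}$$
For continuous $F$, (2.1) and Minty's lemma show that all monotone models have the solution set $\mathrm{Sol}(F,C)$.

Let $S:C\to C$ be nonexpansive, $g:C\to C$ a contraction with constant $\delta<1$, and $\alpha_k\in[0,1]$. Starting from $x^0\in C$, the scheme of [4] is
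$$\begin{cases}
y^k=\operatorname{argmin}\{\lambda_kf(x^k,z)+\frac12\|z-x^k\|^2:z\in C\},\\
t^k=\operatorname{argmin}\{\lambda_kf(y^k,z)+\frac12\|z-x^k\|^2:z\in C\},\\
x^{k+1}=\alpha_kg(x^k)+(1-\alpha_k)S(t^k).
\end{cases}\tag{2.2}$$
It is well defined for every model. In [4] the sections $f(x,\cdot)$ are assumed subdifferentiable on $C$. For convex sections this implies lower semicontinuity, and the two requirements agree when $C=\mathcal H$. Our negative results thus cover that assumption. The models we construct are only claimed to satisfy our definition.

For monotone $F$ put
$$G(x,y)=\int_0^1\langle F(x+\tau(y-x)),y-x\rangle\,d\tau.$$
The integrand is nondecreasing, so the integral exists. The function $G$ is antisymmetric and additive along segments. If $F$ is $\mu$-strongly monotone with $\mu\ge0$, then
$$G(x,y)\ge\langle F(x),y-x\rangle+\tfrac\mu2\|x-y\|^2. \tag{2.3}$$

The *rotation* $\rho(F)$ is the least $\rho\ge0$ such that
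$$|G(x,z)-G(x,y)-G(y,z)|\le\rho\,\|x-y\|\,\|y-z\|\qquad(x,y,z\in C). \tag{2.4}$$
For $F(x)=Bx+q$ on $\mathcal H$ it equals $\|B-B^*\|/2$, and $G$ itself is a monotone model with $L=\rho(F)$.

Next, take $x_1,\dots,x_n\in C$, not necessarily distinct, and a symmetric matrix $(\gamma_{ij})$ with nonnegative entries and positive row sums $\pi_i$. The point $\bar x_i=\pi_i^{-1}\sum_j\gamma_{ij}x_j$ is the mean position after one step of the associated reversible chain. Let $m(F)$ be the least $m\ge0$ such that
$$\sum_i\pi_iG(x_i,\bar x_i)\le m\sum_i\pi_i\|x_i-\bar x_i\|^2 \tag{2.5}$$
for all such data. Either constant is $\infty$ if no finite value works.

We need one convergence statement. We prove it directly, because the derivation of [4, (3.6)] drops the terms containing $c_1$ and $c_2$. Inequality (2.7) below is the known estimate [7, Lemma 3.1].

**Lemma 2.1.** *Let $F$ be $\mu$-strongly monotone with $\mu>0$, and let $f$ be a monotone model of Lipschitz type with constant $L$. Suppose that $x^*\in\mathrm{Sol}(F,C)$, $S(x^*)=x^*$, $\alpha_k\to0$ and $\lambda_k\in[a,b]$, where $a>0$ and $bL<1$. Then $x^k\to x^*$ strongly.*

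*Proof.* Drop the index $k$ and put $r=\|x-y\|$, $e=\|y-t\|$. Optimality in the two programs gives, for $z\in C$,
$$\lambda\big(f(x,t)-f(x,y)\big)\ge\langle x-y,t-y\rangle,\qquad \lambda\big(f(y,z)-f(y,t)\big)\ge\langle x-t,z-t\rangle.$$
Together with (1.1), this yields
$$\lambda f(y,z)\ge\langle x-y,t-y\rangle+\langle x-t,z-t\rangle-\tfrac{\lambda L}2(r^2+e^2). \tag{2.6}$$
Take $z=x^*$. Since $f(y,x^*)\le0$ by (2.1),
$$\|t-x^*\|^2\le\|x-x^*\|^2-(1-bL)(r^2+e^2). \tag{2.7}$$

Now take $z=(y+x^*)/2$ and put $d=\|y-x^*\|$. By (2.1) and strong monotonicity,
$$f(y,z)\le-\langle F(z),z-x^*\rangle\le-\mu d^2/4.$$
So (2.6) gives $a\mu d^2/4\le\frac32(r+e)^2+\frac12(r+e)d$. Hence $\|x-x^*\|\le r+d\le N(r+e)$, where $N$ depends only on $a\mu$. By (2.7), $\|t^k-x^*\|\le q\|x^k-x^*\|$ for a fixed $q<1$. Therefore
$$\|x^{k+1}-x^*\|\le\max\{q,\delta\}\,\|x^k-x^*\|+\alpha_k\|g(x^*)-x^*\|, \tag{2.8}$$
and the assertion follows. ∎

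**Lemma 2.2.** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone. Suppose that $F_i$ depends only on $x_i$ for $i\ge2$, and that $F_1$ depends only on $x_1$ and one other variable $x_j$, in which it is $\ell$-Lipschitz. Then $\rho(F)\le\ell/2$.*

*Proof.* Mollification preserves the hypotheses and converges locally uniformly, so we may assume that $F$ is smooth. The exterior derivative of $\sum_iF_i\,dx_i$ is $\partial_jF_1\,dx_j\wedge dx_1$. By Stokes' theorem, the left side of (2.4) is at most $\ell$ times the area of the triangle $xyz$. This area is at most $\frac12\|x-y\|\|y-z\|$. ∎

## 3 Main results

We first describe the example. In $\mathbb R^3$ let
$$X=(5,-5,0),\qquad Y=(-1,10,0),\qquad T=(1,-10,0),$$
and let $K$ be the prism $\operatorname{conv}\{X,Y,T\}+[-12,12]e_3$. It contains $0=(Y+T)/2$. Define
$$h(w,s)=\max\{w-2|s|,\ 4w+4|s|-15\},\qquad \Phi(w,r,s)=\big(h(w,s)+10,\ 1,\ s\big).$$
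For $0<\varepsilon\le1$ and $\mu\ge0$, put $D=\operatorname{diag}(1,1,\varepsilon)$ and
$$C_\varepsilon=D^{-1}K,\qquad F_{\varepsilon,\mu}(z)=D\Phi(Dz)+\mu z.$$
Let $S$ be the metric projection onto the segment $[0,X]$, and let $g\equiv X$.

**Theorem 3.1.** *There is an absolute constant $c\in(0,1]$ such that the following holds whenever $0<\varepsilon\le1$ and $0\le\mu\le c\varepsilon^2$.*

*(i) The mapping $F=F_{\varepsilon,\mu}$ is $\mu$-strongly monotone and 7-Lipschitz, and $\rho(F)\le2\varepsilon$. Moreover, $S(0)=0\in\mathrm{Sol}(F,C_\varepsilon)$ and $X\notin\mathrm{Sol}(F,C_\varepsilon)$.*

*(ii) Let $f$ be any monotone model of $F$ on $C_\varepsilon$, let $\alpha_k\in[0,1]$ be arbitrary, and suppose that*
$$\lambda_k\ge100,\qquad\lambda_k\mu\le c\qquad(k\ge0).$$
*If $x^0=X$, then (2.2) gives $x^k=X$ for all $k$.*

For $\mu=0$ there is no upper restriction on the steps.

The idea is that the two bounds in (2.1) coincide when $\langle F(x)-F(y),x-y\rangle=0$. Two such points $y$ force $f(x,\cdot)$ to be affine on a whole triangle, by convexity. We place the outputs of both programs in such triangles, and stretch the third coordinate to make the rotation small. The proof has four steps.

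**Step 1.** Assertion (i) holds.

*Proof of Step 1.* Let $w\ge w'$, and suppose that the $j$-th expression in the definition of $h$ attains the maximum at $(w',s')$, where $j\in\{1,2\}$. Then
$$h(w,s)-h(w',s')\ge j^2(w-w')-2j|s-s'|.$$
Consequently,
$$\big(h(w,s)-h(w',s')\big)(w-w')+(s-s')^2\ge\big(j(w-w')-|s-s'|\big)^2\ge0.$$
Thus $\Phi$ is monotone and $F$ is $\mu$-strongly monotone. The mapping $\Phi$ is $\sqrt{33}$-Lipschitz, $\|D\|\le1$ and $\mu\le1$, so $F$ is 7-Lipschitz. Lemma 2.2 with $\ell=4\varepsilon$ gives $\rho(F)\le2\varepsilon$.

The vector $F(0)=(10,1,0)$ has inner products $45,0,0$ with $X,Y,T$. Hence $0$ is a solution. Since $\langle F(X),0-X\rangle=-70-50\mu<0$, the point $X$ is not.

**Step 2.** There is an absolute constant $c_0$ with the following property. Let $(U,V)$ be $(X,Y)$ or $(Y,T)$, let $u\in C_\varepsilon$, and put
$$\eta=c_0\big(\|Du-U\|+\mu/\varepsilon^2\big).$$
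Then every monotone model $f$ satisfies
$$f(u,z)\ge\langle\Phi(U),z-U\rangle-\eta\quad(z\in C_\varepsilon),\qquad f(u,V)\le\langle\Phi(U),V-U\rangle+\eta. \tag{3.1}$$

*Proof of Step 2.* The points $Y^\pm=Y\pm12e_3$ and $T^\pm=T\pm2e_3$ lie in $K$, and
$$\Phi(X)=(15,1,0),\quad\Phi(Y^\pm)=(39,1,\pm12),\quad\Phi(Y)=(9,1,0),\quad\Phi(T^\pm)=(7,1,\pm2).$$
Since $24\cdot(-6)+12^2=0$ and $(-2)\cdot2+2^2=0$, in both cases
$$\langle\Phi(V^\pm)-\Phi(U),V^\pm-U\rangle=0. \tag{3.2}$$
Points of $C_\varepsilon$ have norm at most $16/\varepsilon$. So, for $z,z',z''\in C_\varepsilon$,
$$\big|\langle F(z),z'-z''\rangle-\langle\Phi(Dz),Dz'-Dz''\rangle\big|\le512\mu/\varepsilon^2. \tag{3.3}$$

By (2.1) and (3.3),
$$f(u,z)\ge\langle\Phi(Du),Dz-Du\rangle-512\mu/\varepsilon^2.$$
The mapping $\Phi$ is bounded and Lipschitz on the fixed compact set $K$. Replacing $Du$ by $U$ therefore changes this inner product by at most an absolute multiple of $\|Du-U\|$. Also $\langle\Phi(U),Dz\rangle=\langle\Phi(U),z\rangle$, because the third component of $\Phi(U)$ vanishes. This proves the first inequality.

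For the second, $V$ is the midpoint of the points $D^{-1}V^\pm\in C_\varepsilon$. Convexity, (2.1) and (3.3) give
$$f(u,V)\le\tfrac12\sum_\pm f(u,D^{-1}V^\pm)\le\tfrac12\sum_\pm\langle\Phi(V^\pm),V^\pm-Du\rangle+512\mu/\varepsilon^2.$$
Replace $Du$ by $U$ as before. By (3.2), the resulting average is $\langle\Phi(U),V-U\rangle$.

**Step 3.** In the setting of Step 2, let $\lambda\ge100$ and
$$v=\operatorname{argmin}\{\lambda f(u,z)+\tfrac12\|z-X\|^2:z\in C_\varepsilon\}.$$
Write $(v_1,v_2,0)$ as a convex combination of $X,Y,T$, and let $\theta$ be the coefficient of $V$. Then
$$1-\theta\le2\eta,\qquad v_3^2\le4\lambda\eta. \tag{3.4}$$

*Proof of Step 3.* Compare the objective at $v$ and at $V$. By (3.1),
$$\langle\lambda\Phi(U)+V-X,\ v-V\rangle+\tfrac12\|v-V\|^2\le2\lambda\eta. \tag{3.5}$$
For the two vertices $W\ne V$ of the triangle we have the following values.

| $(U,V)$ | $W$ | $\langle\lambda\Phi(U)+V-X,\ W-V\rangle$ |
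|---|---|---|
| $(X,Y)$ | $X$ | $75\lambda-261$ |
| $(X,Y)$ | $T$ | $10\lambda-312$ |
| $(Y,T)$ | $X$ | $41\lambda-41$ |
| $(Y,T)$ | $Y$ | $2\lambda-92$ |

Each value is at least $\lambda$, and the third component of $\lambda\Phi(U)+V-X$ is zero. The left side of (3.5) is therefore at least $\lambda(1-\theta)+\frac12v_3^2$, which proves (3.4).

**Step 4.** If $c$ is small enough, then $x^k=X$ implies $x^{k+1}=X$.

*Proof of Step 4.* Apply Step 3 with $(U,V)=(X,Y)$ and $u=X$. Here $v=y^k$ and $\eta=c_0\mu/\varepsilon^2$. The triangle has diameter less than 21, so
$$\|Dy^k-Y\|\le42\eta+2\varepsilon\sqrt{\lambda_k\eta}\le42c_0c+2\sqrt{c_0c}.$$
Fix $c\in(0,1]$ so small that
$$c_0\big(42c_0c+2\sqrt{c_0c}+c\big)\le\tfrac1{44}.$$

Apply Step 3 again, with $(U,V)=(Y,T)$ and $u=y^k$. Now $v=t^k$ and $\eta\le1/44$, so the coefficient of $T$ satisfies $\theta\ge21/22$. The inner products of $X,Y,T$ with $X$ are $50,-55,55$. Hence
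$$\langle t^k,X\rangle\ge55\theta-55(1-\theta)\ge50=\|X\|^2.$$
Thus $S(t^k)=X$. Since $g(x^k)=X$ as well, $x^{k+1}=X$. ∎

The next theorem describes what a reformulation can achieve. Let $L^*(F)$ be the infimum of the Lipschitz-type constants of monotone models of $F$, with $\inf\emptyset=\infty$.

**Theorem 3.2.** *For every monotone $F:C\to\mathcal H$,*
$$\max\{\rho(F)/4,\ m(F)\}\le L^*(F)\le\rho(F)+6m(F).$$
*In particular, $F$ has a monotone model of Lipschitz type if and only if both $\rho(F)$ and $m(F)$ are finite. If $F$ is $\mu$-strongly monotone with $\mu>0$, then*
$$m(F)\le\frac{\rho(F)^2}{2\mu}. \tag{3.6}$$

This proof also has four steps.

**Step 1.** A monotone model $f$ with constant $L$ satisfies
$$G(x,y)-L\|x-y\|^2\le f(x,y)\le G(x,y)+\tfrac L2\|x-y\|^2. \tag{3.7}$$

*Proof of Step 1.* Put $d=\|x-y\|$. Bisect $[x,y]$ repeatedly and apply (1.1) at each bisection. The errors at level $j=0,1,\dots$ add up to $2^{-j}Ld^2/4$. If $z_0,\dots,z_{2^n}$ is the resulting partition, then by (2.1),
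$$f(x,y)\le\sum_if(z_{i-1},z_i)+\tfrac L2d^2\le\sum_i\langle F(z_i),z_i-z_{i-1}\rangle+\tfrac L2d^2.$$
Letting $n\to\infty$ proves the upper bound.

Taking $z=x$ in (1.1) now gives $f(x,y)\ge G(x,y)-\frac32Ld^2$. Let $\beta\ge0$ be the least constant for which $f(x,y)\ge G(x,y)-\beta\|x-y\|^2$ on $C\times C$. With $z=(x+y)/2$, (1.1) and the upper bound yield
$$f(x,y)\ge f(x,z)-f(y,z)-\tfrac58Ld^2\ge G(x,y)-\tfrac14(\beta+3L)d^2.$$
Thus $\beta\le(\beta+3L)/4$, that is, $\beta\le L$.

**Step 2.** If such a model exists, then $m(F)\le L$ and $\rho(F)\le4L$.

*Proof of Step 2.* For the data in (2.5), convexity and monotonicity give
$$\sum_i\pi_if(x_i,\bar x_i)\le\sum_{i,j}\gamma_{ij}f(x_i,x_j)\le0.$$
By (3.7), $m(F)\le L$.

Call the sum of $G$ over the oriented sides of a polygon its circulation. By (1.1) and (3.7), the circulation of a triangle is at most $L$ times the sum of its squared sides, in absolute value. For half of a square, cut along a diagonal, this bound is $8L$ times the area.

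Cut an arbitrary nondegenerate triangle by a grid of such half-squares of side $\tau$ in its plane. Circulations add, because $G$ is antisymmetric and additive along segments. The complete cells contribute at most $8L$ times the area of the triangle. There are $O(1/\tau)$ other pieces. Each is a convex polygon with at most six vertices and diameter $O(\tau)$, so it has circulation $O(\tau^2)$. Letting $\tau\to0$ gives (2.4) with $\rho=4L$. Degenerate triangles have circulation zero.

**Step 3.** If $\rho=\rho(F)$ and $m=m(F)$ are finite, then $F$ has a monotone model with constant $\rho+6m$.

*Proof of Step 3.* Let $E\subset C$ be finite. Enumerate $E\times E$ as $(x_i,y_i)$ and put
$$b_i=G(x_i,y_i)-m\|x_i-y_i\|^2.$$
We claim that there are $\xi_i\in\operatorname{span}E$ with
$$b_i+\langle\xi_i,x_j-y_i\rangle+b_j+\langle\xi_j,x_i-y_j\rangle\le0\qquad\text{for all }i,j. \tag{3.8}$$
Otherwise Farkas' lemma supplies multipliers $\gamma_{ij}\ge0$, which we may symmetrize, such that
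$$\sum_j\gamma_{ij}(x_j-y_i)=0\quad\text{for every }i,\qquad\sum_i\pi_ib_i>0,$$
where $\pi_i=\sum_j\gamma_{ij}$. After deleting the indices with $\pi_i=0$, we have $y_i=\bar x_i$. This contradicts (2.5).

For $x\in E$ define the convex function
$$f_E(x,z)=\max\{b_i+\langle\xi_i,z-y_i\rangle:x_i=x\}.$$
For $x,y\in E$ we have $f_E(x,y)\ge G(x,y)-m\|x-y\|^2$, and (3.8) gives $f_E(x,y)+f_E(y,x)\le0$. As $G$ is antisymmetric, $f=f_E$ satisfies
$$|f(x,y)-G(x,y)|\le m\|x-y\|^2 \tag{3.9}$$
on $E\times E$.

The functions satisfying (3.9) on $C\times C$ form a product of compact intervals. In this product, monotonicity and convexity in the second variable are families of closed conditions, each involving finitely many points. Any finite collection of these conditions is met by taking a suitable $f_E$ on $E\times E$ and $G$ elsewhere. By compactness, some monotone $f$ with convex sections satisfies (3.9).

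Replace each $f(x,\cdot)$ by its lower semicontinuous hull on $C$. This preserves convexity. It can only lower $f$, so it preserves monotonicity and the upper bound in (3.9). It preserves the lower bound because $G(x,\cdot)$ is lower semicontinuous: by (2.3) and (2.4),
$$G(x,z)\ge G(x,y)+\langle F(y),z-y\rangle-\rho\|x-y\|\|y-z\|.$$

Now $f(x,x)=0$. For $0<\tau\le1$, convexity, (3.9) and (2.3) give
$$f(x,y)\ge\tau^{-1}f(x,x+\tau(y-x))\ge\langle F(x),y-x\rangle-m\tau\|x-y\|^2.$$
Letting $\tau\to0$ shows that $f$ is a model of $F$. Finally, with $r=\|x-y\|$ and $e=\|y-z\|$,
$$f(x,z)-f(x,y)-f(y,z)\le\rho re+m\big((r+e)^2+r^2+e^2\big)\le\tfrac12(\rho+6m)(r^2+e^2).$$

**Step 4.** Inequality (3.6) holds.

*Proof of Step 4.* We may assume $\rho=\rho(F)<\infty$. By (2.3) and (2.4),
$$\begin{aligned}
G(x,z)&\ge G(x,y)+\langle F(y),z-y\rangle+\tfrac\mu2\|y-z\|^2-\rho\|x-y\|\|y-z\|\\
&\ge G(x,y)+\langle F(y),z-y\rangle-\tfrac{\rho^2}{2\mu}\|x-y\|^2.
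\end{aligned}$$
Take $(x,y,z)=(x_i,\bar x_i,x_j)$, multiply by $\gamma_{ij}$ and sum. The left side vanishes by antisymmetry. The inner products cancel by the definition of $\bar x_i$. What remains is (2.5) with $m=\rho^2/(2\mu)$. ∎

## 4 Applications

We now determine the step threshold for variational inequalities. For $\mu>0$, let $\mathcal F(\mu,\omega,M)$ be the class of pairs $(C,F)$, in arbitrary real Hilbert spaces, such that $F$ is $\mu$-strongly monotone and $M$-Lipschitz on $C$ and $\rho(F)\le\omega$. Each such problem has a unique solution $x^*$.

Call $b>0$ *admissible* if every pair in the class has a monotone model for which (2.2) converges strongly to $x^*$ for all of the following data:

- every nonexpansive $S$ fixing $x^*$, every contraction $g$ and every $x^0\in C$;
- all weights $\alpha_k\to0$ and all steps with $0<\inf_k\lambda_k\le\sup_k\lambda_k\le b$.

Let $b^*(\mu,\omega,M)$ be the supremum of the admissible numbers.

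**Theorem 4.1.** *There is an absolute constant $\kappa\ge1$ such that, whenever $0<\kappa\mu\le\omega\le M$,*
$$\frac14\max\Big\{\frac1M,\frac\mu{\omega^2}\Big\}\le b^*(\mu,\omega,M)\le700\,\kappa\max\Big\{\frac1M,\frac\mu{\omega^2}\Big\}.$$
*The upper bound is witnessed in $\mathbb R^3$ with a constant step, a constant $g$, a projection $S$ and any prescribed weights $\alpha_k$.*

*Proof.* The linear model has constant $M$. Steps 3 and 4 of Theorem 3.2 provide a monotone model with constant $\omega+3\omega^2/\mu\le4\omega^2/\mu$. Lemma 2.1, applied to the better of the two, gives the lower bound.

For the upper bound, take $c$ from Theorem 3.1 and put
$$\kappa=\frac{700}c,\qquad\sigma=\frac17\min\Big\{M,\frac{\omega^2}{\kappa\mu}\Big\},\qquad\varepsilon=\frac\omega{7\sigma},\qquad\mu'=\frac\mu\sigma.$$
Then $\sigma\ge\omega/7$, so $\varepsilon\le1$ and $100\mu'\le700\mu/\omega\le c$. Also $\sigma\varepsilon^2=\omega^2/(49\sigma)\ge\kappa\mu/7$, so $\mu'\le c\varepsilon^2$.

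By Theorem 3.1(i), $F=\sigma F_{\varepsilon,\mu'}$ is $\mu$-strongly monotone on $C_\varepsilon$, has Lipschitz constant at most $7\sigma\le M$, and has rotation at most $2\sigma\varepsilon\le\omega$. Let $f$ be any monotone model of $F$. The scheme for $f$ with step $100/\sigma$ coincides with the scheme for the model $f/\sigma$ of $F_{\varepsilon,\mu'}$ with step 100. By Theorem 3.1(ii), it stays at the nonsolution $X$. Hence
$$b^*\le\frac{100}\sigma=700\max\Big\{\frac1M,\frac{\kappa\mu}{\omega^2}\Big\}.\qquad∎$$

Thus, when also $\mu M\le\omega^2$, monotone reformulation improves the worst-case step bound of the linear model by at most an absolute factor. Affine mappings in the same class allow all steps below $1/\omega$. Since the witness has a constant step and arbitrary weights, the parameter conditions of [4] do not exclude it.

The failure is caused by requiring the bifunction to be monotone. Indeed, $F_{\varepsilon,\mu}$ comes from a game in which one player chooses $(w,r)$ and the other chooses $s$, with costs
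$$\psi_1(w,r,s)=\int_0^wh(\tau,\varepsilon s)\,d\tau+10w+r+\tfrac\mu2(w^2+r^2),\qquad\psi_2(s)=\tfrac12(\varepsilon^2+\mu)s^2.$$
Its Nikaido–Isoda bifunction
$$f(x,y)=\psi_1(y_1,y_2,x_3)-\psi_1(x)+\psi_2(y_3)-\psi_2(x_3)$$
is a model of $F_{\varepsilon,\mu}$. For this model both programs in (2.2) split, and $y^k_3=t^k_3$. Hence
$$\langle\lambda_kF_{\varepsilon,\mu}(t^k)+t^k-x^k,\ z-t^k\rangle\ge0\qquad(z\in C_\varepsilon),$$
which is exactly the implicit step of [3]. Taking $z=0$ gives $\|t^k\|\le\|x^k\|/(1+\lambda_k\mu)$. As in (2.8), the scheme converges whenever $\mu>0$, $\inf_k\lambda_k>0$ and $\alpha_k\to0$. For $0<\mu\le c\varepsilon^2$, this model therefore succeeds at the steps for which Theorem 3.1 shows that every monotone model fails.

Without strong monotonicity and Lipschitz continuity, bounded rotation does not guarantee any Lipschitz-type model, even if monotonicity of the model is weakened to pseudomonotonicity.

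**Proposition 4.2.** *There is a continuous monotone $F:[0,1]^2\to\mathbb R^2$ with $\rho(F)\le1$ that has no monotone model of Lipschitz type. The mapping $\hat F=(F,1)$ on $[0,1]^2\times[-1,1]$ has no pseudomonotone model of Lipschitz type.*

*Proof.* Let $\chi$ be the projection of $\mathbb R$ onto $[-1,1]$, and let
$$P(w,s)=\big(\chi(w+2|\chi(s)|),\ \chi(s)\big).$$
Let $\Delta_1,\Delta_2$ be the increments of $P_1,P_2$ between two points. Since $\chi$ is firmly nonexpansive,
$$\Delta_1\Delta w+\Delta_2\Delta s\ge\Delta_1^2-2|\Delta_1||\Delta_2|+\Delta_2^2\ge0.$$
So $P$ is monotone. With $v_n=8^{-n}$ and $u_n=v_n^2$, set
$$F(w,s)=\sum_{n\ge1}(v_nP_1,\ u_nP_2)\Big(\frac{w-4v_n}{u_n},\frac{s-4v_n}{v_n}\Big).$$
Each term is monotone, the series converges uniformly, and $\|F\|\le1$.

The intervals $I_n=[v_n,5v_n]$ are disjoint. The first component of the $n$-th term is constant on each side of the strip $w\in I_n$, and the second is constant on each side of the strip $s\in I_n$. Thus $F_1$ is 2-Lipschitz in $s$, and $\rho(F)\le1$ by Lemma 2.2. On $I_n\times I_n$, all terms except the $n$-th are constant.

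Fix $n$ and put
$$x=(4v_n,4v_n),\qquad z^\pm=x+(-u_n,\pm v_n),\qquad y=x-(u_n,0),\qquad x'=\tfrac12(x+y).$$
With $q=F(x)$ we have $F(z^\pm)-q=(v_n,\pm u_n)$ and $F(x')-q=(-v_n/2,0)$. Lift these points by the affine map $z\mapsto\hat z=(z,-\langle q,z-x\rangle)$. The lifts lie in the domain of $\hat F$, squared distances at most double, and
$$\langle\hat F(\hat z),\hat z'-\hat z\rangle=\langle F(z)-q,z'-z\rangle.$$

Let $f$ be a pseudomonotone model of $\hat F$ with constant $L$. The model inequality gives $f(\hat z^\pm,\hat x)\ge0$ and $f(\hat x,\hat x')\ge0$. Hence $f(\hat x,\hat z^\pm)\le0$ and $f(\hat x',\hat x)\le0$. By convexity, $f(\hat x,\hat y)\le0$. Therefore
$$\tfrac14u_nv_n\le f(\hat x',\hat y)\le f(\hat x',\hat x)+f(\hat x,\hat y)+\tfrac54Lu_n^2\le\tfrac54Lu_n^2.$$
This gives $L\ge8^n/5$ for every $n$, which is impossible.

Finally, a monotone Lipschitz-type model $f$ of $F$ would give the monotone Lipschitz-type model $((x,\tau),(y,\tau'))\mapsto f(x,y)+\tau'-\tau$ of $\hat F$. ∎

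The absolute constants above have not been optimized. The proof of Theorem 3.1 uses $S$ to return $t^k$ to $X$, and we do not know whether the upper bound of Theorem 4.1 persists when $S$ is required to be the identity.

## References

1. Blum E, Oettli W: From optimization and variational inequalities to equilibrium problems. Math. Student 63 (1994), 123–145.
2. Mastroeni G: On auxiliary principle for equilibrium problems. In: Equilibrium Problems and Variational Models, Kluwer (2003), 289–298.
3. Takahashi S, Takahashi W: Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces. J. Math. Anal. Appl. 331 (2007), 506–515.
4. Anh PN, Thanh DD: A new iterative scheme with nonexpansive mappings for equilibrium problems. J. Inequal. Appl. (2012).
5. Korpelevich GM: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody 12 (1976), 747–756.
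6. Quoc TD, Muu LD, Nguyen VH: Extragradient algorithms extended to equilibrium problems. Optimization 57 (2008), 749–776.
7. Anh PN: A hybrid extragradient method extended to fixed point problems and equilibrium problems. Optimization 62 (2013), 271–283.
8. Krauss E: A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions. Nonlinear Anal. 9 (1985), 1381–1399.
9. Hadjisavvas N, Khatibzadeh H: Maximal monotonicity of bifunctions. Optimization 59 (2010), 147–160.
10. Boţ RI, Grad SM: Approaching the maximal monotonicity of bifunctions via representative functions. arXiv:1105.5550.
11. Bigi G, Passacantando M: Twelve monotonicity conditions arising from algorithms for equilibrium problems. Optim. Methods Softw. 30 (2015), 323–337.
12. Gemp I, Mahadevan S: Online monotone games. arXiv:1710.07328.
13. Feyel D, de La Pradelle A: Curvilinear integrals along enriched paths. Electron. J. Probab. 11 (2006), 860–892.
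14. Ball K: Markov chains, Riesz transforms and Lipschitz maps. Geom. Funct. Anal. 2 (1992), 137–172.
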